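# Identifying generic S-systems and Hill networks from the qualitative record of a single peak

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Expression data show which of two readings is larger more reliably than they show either value, and most regulators are never measured. The sign-based method for inferring S-systems uses the values of all variables and many sets of initial values. We ask how much of this information is needed.

**Results:** We consider one time course of one variable $X_1$, on an arbitrarily short interval containing a peak or trough. Only the signs of the differences $X_1(s)-X_1(t)$ are known. Take an S-system with $n\ge2$ variables, each of which affects its own degradation and has a path to $X_1$. We prove that, for almost all parameters and initial values, no model whose rates are rational functions of power laws reproduces these signs with fewer than $n$ variables. An S-system that reproduces them with $n$ variables is the true one, up to renumbering and the unavoidable substitutions $X_i\mapsto C_iX_i^{\pi_i}$. For generic strongly connected Hill networks without self-regulation, the same data determine every edge, sign, Hill coefficient and decay rate, among Hill networks of at most the true size. Both results follow from one general criterion. We also give versions for finite and noisy data. These are identifiability results, and no efficient algorithm or bound on conditioning is claimed.

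## Introduction

Akutsu, Miyano and Kuhara (2000) proposed to infer activation and inhibition from the directions in which expression levels change. For S-systems they turned the sign of each derivative into a linear inequality in the parameters. Their method recovers certain ratios of parameters. It uses the values of all variables, and their largest experiment used 1000 sets of initial values. They had no estimate of the amount of data required, and they named unobserved proteins as a main obstacle.

Hidden variables are a real obstacle for linear models, where different networks can give identical outputs (Gonçalves and Warnick, 2008; Gill and Li, 2026). For nonlinear models, most identifiability results assume that the form of the equations is given. This includes algorithmic tests (Hong *et al.*, 2020) and theorems for classes of reaction networks (Jeronimo *et al.*, 2019). Zhan *et al.* (2015) gave sufficient conditions for identifying S-system parameters, and Daniels and Nemenman (2015) fitted S-systems with hidden variables numerically. Boullé *et al.* (2026) studied identification from one experiment when a known dictionary of terms can be evaluated on the data.

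Ordinal data have been used for parameter fitting (Schmiester *et al.*, 2020). The work closest to our observation model is that of Loman *et al.* (2026), who study the identifiability of a given model with an unknown observation function. The work closest to our conclusion is that of Albertini and Sontag (1993), who recover a recurrent neural network from its complete input–output behavior. We know of no earlier theorem that determines the hidden wiring of a general S-system, even from exact values of the observed variable.

In this paper we show that, generically, the qualitative data at a single peak of a single gene determine the S-system upstream of that gene, among systems of at most the same size and up to power substitutions. The competing model need not be generic or sparse. The lower bound on its size holds even if it uses mass-action, Michaelis–Menten, Hill or multi-stage enzymatic rate laws.

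The proof uses logarithmic differential forms in the manner of Ax (1971) and Rosenlicht (1976). Related methods classify algebraic relations between solutions of the planar Lotka–Volterra system (Duan and Nagloo, 2025). Nonresonant steady states were used to control such relations by Jaoui (2021).

We first define the data and state a general criterion. We then apply it to S-systems, to Hill networks and to finite data, and discuss its limits. All proofs are in the Appendix.

## Qualitative records of power-law models

### Power-law model and its identification

A *power-law model* is a system of differential equations for positive variables $X_1,\dots,X_n$ whose right-hand sides are real rational functions of finitely many products $\prod_jX_j^{a_j}$ with real exponents. Put $x_i=\ln X_i$. After choosing a basis of the group generated by the exponent vectors, we can write the model as

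$$\frac{dx_i}{dt}=f_i(u),\qquad u_k=c_k\,e^{a_k\cdot x}\quad(k=1,\dots,m).\tag{1}$$

Here each $f_i$ is rational, $c_k>0$, and $a_1,\dots,a_m\in\mathbb R^n$ are linearly independent over $\mathbb Q$. Taking the power laws as variables is the idea behind the Lotka–Volterra representation (Hernández-Bermejo and Fairén, 1997). Solutions are considered on intervals where no denominator vanishes, so they are analytic.

Only $X_1$ is observed. Its *qualitative record* on an interval $I$ is the function

$$(s,t)\mapsto\operatorname{sign}\bigl(X_1(s)-X_1(t)\bigr),\qquad s,t\in I.$$

Thus we know the sign of $X_1(t+\Delta)-X_1(t)$ for every lag $\Delta$, and no values. The record is unaffected by any strictly increasing distortion in the measuring device.

A *turning point* is an interior time $t_0$ with $X_1'(t_0)=0$. It is *nondegenerate* if $X_1''(t_0)\ne0$. In that case each nearby time $t$ has a partner $\tau(t)$ on the other side of $t_0$ with $X_1(\tau(t))=X_1(t)$. The *return map* $\tau$ is analytic, fixes $t_0$, and can be read from the record.

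A solution $Y$ of another power-law model *matches* $X$ at $t_0$ if, near $t_0$, $Y_1$ is nonconstant and $Y_1(\tau(t))=Y_1(t)$. Equal records imply matching.

We call $X$ *rigid* if its turning points are nondegenerate and the following holds for every $Y$, with any number $n'$ of variables, that matches $X$ at a turning point.

1. $n'\ge n$.
2. If $n'=n$, then $y=\ln Y$ satisfies $y(t)=Px(t)+b$, where $P$ is an invertible real matrix with first row $(\pi_1,0,\dots,0)$. The substitution $y=Px+b$ transforms the equations of the first model identically into those of the second.

If the records are equal, then clearly $\pi_1>0$.

### A criterion for rigidity

Let $a$ be the matrix with rows $a_k$. Put $\partial_j=\sum_ka_{kj}u_k\,\partial/\partial u_k$ and $J(u)=(\partial_jf_i)$. A *simple steady state* is a point $u^*\in(\mathbb C^*)^m$ at which $f$ is regular and zero, and $J$ has distinct nonzero eigenvalues. It need not be real, stable, or approached by the observed solution.

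For small $\gamma\in\mathbb C^m$, the model with constants $c_k=u_k^*e^{\gamma_k}$ has a unique steady state near $x=0$. Let $\lambda_1(\gamma),\dots,\lambda_n(\gamma)$ be the eigenvalues there.

**THEOREM 1.** *Let $n\ge2$. Suppose that model (1) has a simple steady state $u^*$ and that:*

- *(C1) no nonzero $\xi\in\mathbb R^n$ satisfies $a\xi\in\mathbb Q^m$;*
- *(C2) the numerator of $f_1$ is irreducible as a complex Laurent polynomial;*
- *(C3) no eigenvector of $J(u^*)$ has first entry zero;*
- *(C4) the functions $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb C$;*
- *(C5) if the derivatives of all $\lambda_r$ in a fixed direction $v\in\mathbb C^m$ vanish identically, then $v\in a\mathbb C^n$.*

*Then every solution with $u(0)$ outside a certain null subset of $(0,\infty)^m$ is rigid.*

The idea is to follow the two flanks of the peak together. The pair $(x(t),x(\tau(t)))$ obeys a system with $2n-1$ variables. We show that all its power laws are algebraic functions of the derivatives of $\tau$, so they are algebraic over those of any matching model. We then show that their only logarithmic conservation laws come from linear relations among exponent vectors. Counting dimensions gives $n'\ge n$. In the case of equality, (C1) forces a linear relation between the logarithmic variables of the two models.

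## Identification of S-systems

An S-system has the form

$$\frac{dX_i}{dt}=\alpha_i\prod_{j}X_j^{g_{ij}}-\beta_i\prod_{j}X_j^{h_{ij}},\qquad\alpha_i,\beta_i>0.$$

In its *qualitative network*, $j$ activates $i$ if $g_{ij}>h_{ij}$ and inhibits $i$ if $g_{ij}<h_{ij}$. We treat two classes. In both, every $h_{ii}$ is a free parameter.

- **(a) Networks.** Each other kinetic order is either free or fixed at zero. Draw an edge $j\to i$ when $g_{ij}$ or $h_{ij}$ is free. Every node must have a directed path to node 1.
- **(b) Unbranched pathways $X_n\to\cdots\to X_1$ with arbitrary regulation.** Here $\alpha_i=\beta_{i+1}$ and $g_{ij}=h_{i+1,j}$ for $i<n$. Each $g_{nj}$ and each off-diagonal $h_{ij}$ is either free or fixed at zero.

Variables with no path to node 1 do not affect the data. For a larger network, case (a) applies to the part upstream of the observed gene.

**THEOREM 2.** *Consider an S-system of class (a) or (b) with $n\ge2$. Suppose that its free kinetic orders are algebraically independent over $\mathbb Q$, as is true for almost all values. Then, for almost all rate constants and initial values, the solution is rigid.*

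*For such a solution, let any S-system with at most $n$ variables have the same record on an interval containing a turning point. Then it has exactly $n$ variables. After renumbering its hidden variables, it is obtained from the true system by substitutions*

$$Y_i=C_iX_i^{\pi_i},\qquad C_i>0,\quad\pi_i\ne0,\quad\pi_1>0.$$

*The two qualitative networks have the same edges and the same sign on every cycle. If also $g_{ii}=0$ in both systems and $h_{ii}<1$ in the true one, for all $i$, then all $\pi_i=1$ and all kinetic orders agree.*

Every substitution of the displayed form preserves the class of S-systems and the record. Hence the remaining ambiguity cannot be removed without a convention such as the last one.

## Identification of Hill networks

A *Hill network* on a directed graph has the form

$$\frac{dX_i}{dt}=\alpha_i\prod_{j\to i}\frac1{1+(X_j/\theta_{ij})^{h_{ij}}}-\beta_iX_i,$$

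with $\alpha_i,\beta_i,\theta_{ij}>0$ and real $h_{ij}\ne0$. The edge $j\to i$ is an inhibition if $h_{ij}>0$ and an activation if $h_{ij}<0$. Here only the units and the numbering of the hidden genes remain undetermined.

**THEOREM 3.** *Consider a Hill network on a strongly connected graph with $n\ge2$ nodes and no self-loops. Suppose that the numbers $\beta_i,h_{ij}$ are algebraically independent over $\mathbb Q$. Then, for almost all $\alpha_i$, $\theta_{ij}$ and initial values, the solution is rigid.*

*For such a solution, let any Hill network with at most $n$ genes have the same record on an interval containing a turning point. Then it is obtained from the true network by renumbering hidden genes and changing units, $Y_i=C_iX_i$. In particular, all edges, signs, Hill coefficients and decay rates agree.*

## Identification from finite and noisy data

Let $X$ be a rigid solution with $n$ variables. Let $I$ be a compact interval around a turning point, on which $\tau$ is defined and $\tau(I)=I$.

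A *candidate* is a power-law model with at most $n$ variables, together with a solution on $I$. We take finitely many families of candidates, each depending analytically on a parameter in an open subset of $\mathbb R^d$. For S-systems with at most $K$ variables on each right-hand side, we may take $d=(2K+3)n$. A candidate is *correct* if it is related to $X$ as in part 2 of the definition of rigidity, with $\pi_1>0$.

**THEOREM 4.** *(i) For almost all $t_1,\dots,t_{d+1}\in I$, the following holds. Every candidate that satisfies $Y_1(t_j)=Y_1(\tau(t_j))$ for all $j$, and agrees with one nonzero entry of the record, is correct.*

*(ii) Fix a compact set of candidates that contains the true solution and no candidate with constant $Y_1$. Let $\mathcal U$ be an open set containing its correct members. Sample $M$ entries of the record independently and uniformly, and reverse each independently with probability $p_{\rm noise}<1/2$. Then every candidate in the compact set with the fewest mismatches lies in $\mathcal U$, with probability at least $1-Ce^{-cM}$. The constants $C,c>0$ do not depend on $M$.*

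Thus $O(Kn)$ exact widths of one peak suffice among S-systems of indegree at most $K$. Part (i) uses a dimension argument of the kind given by Sontag (2002). Part (ii) counts mismatches, as the algorithm BOOL-2 of Akutsu *et al.* (2000) does. In the setting of Theorem 3, with Hill candidates, $\mathcal U$ may be taken to be the candidates with the true signed graph up to renumbering.

## Discussion

In the generic case, the need for all variables, for numerical values and for many initial values belongs to the inference method and not to the problem. Several of our restrictions, however, are necessary.

1. A turning point is needed. Every increasing time course has the same record as a solution of $Y_1'=Y_1$.
2. Some restriction on the kinetics is needed. With arbitrary analytic rates, a clock variable and one further variable reproduce any analytic time course.
3. Uniqueness needs a bound on the size. Larger models arise by adding idle variables or by recasting (Savageau and Voit, 1987).
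4. Some genericity is needed. The cascade $X_1'=X_2-X_1$, $X_2'=3-3X_2$ has a solution with $X_1=1+3e^{-t}-e^{-3t}$. The feedback loop $Y_1'=Y_2-2Y_1$, $Y_2'=Y_1-2Y_2$ has one with $Y_1=X_1-1$. Both are S-systems, both solutions are positive near the peak at $t=0$, and the records agree.

We report no computational experiments. Recovery from one peak is likely to be badly conditioned for large $n$, and we have no bound on the constants in Theorem 4(ii). It remains open how many genes and experiments make recovery stable and fast. Integer Hill coefficients and explicit time delays are not covered.

## Appendix

### Standard facts

All fields have characteristic zero.

**(F1)** Let a formal vector field over a field vanish at the origin and have a diagonal linear part with $\mathbb Q$-linearly independent eigenvalues. Then a formal change of coordinates over that field, tangent to the identity, makes it linear (Poincaré; see Arnold, 1988).

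**(F2)** Order $\mathbb Q^n$ lexicographically. The series $\sum c_\mu z^\mu$ with well-ordered support and coefficients in an algebraically closed field form an algebraically closed field (Mac Lane, 1939).

**(F3)** Let $A\subset B$ be fields, let $\kappa_i\in A$ be linearly independent over $\mathbb Q$, and let $w_i\in B^*$. If $\sum\kappa_i\,dw_i/w_i=0$ in the module of differentials $\Omega_{B/A}$, then every $w_i$ is algebraic over $A$ (Rosenlicht, 1976).

**(F4)** Let $B$ be a differential field with constants $B_0$. Let $\nabla$ be an additive operator on a $B$-vector space with $\nabla(b\omega)=b'\omega+b\nabla\omega$. Finitely many vectors that are killed by $\nabla$ and independent over $B_0$ are independent over $B$. Every $\nabla$-stable subspace of their span is spanned by $B_0$-combinations of them. To see this, differentiate a shortest relation and a reduced echelon basis, respectively.

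### Proof of Theorem 1

Vectors are multiplied and exponentiated coordinatewise. At a steady state near $u^*$, put $\ell(\xi)=(J\xi)_1$. By (C3) and the Vandermonde determinant,

$$\text{the forms }(J^r\xi)_1\text{ are independent for }0\le r<n,\text{ and also for }1\le r\le n.\tag{2}$$

**The doubled system.** Let $V=\{(x,\tilde x)\in\mathbb C^{2n}:x_1=\tilde x_1\}$. Let $W$ consist of the $(u,\tilde u)\in(\mathbb C^*)^{2m}$ such that $u^\nu=\tilde u^\nu$ for every $\nu\in\mathbb Z^m$ with $\sum\nu_ka_k\in\mathbb Re_1$. These $\nu$ form a saturated lattice, so $W$ is a torus defined over $\mathbb Q$. Put $\mathcal K=\mathbb C(W)$.

For any $c\in(\mathbb C^*)^m$, consider the map

$$V\to W,\qquad(x,\tilde x)\mapsto(ce^{ax},ce^{a\tilde x}).\tag{3}$$

Since the $a_k$ are independent over $\mathbb Q$, distinct characters of $W$ pull back to nonzero multiples of distinct exponentials. Hence (3) embeds $\mathcal K$ in the meromorphic functions on $V$. Differentiation along $v\in V$ gives a derivation $\partial_v$ of $\mathcal K$ that does not depend on $c$.

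Write $\partial_1$ for the direction $(e_1,e_1)$. For $j\ge2$, write $\partial_j$ and $\tilde\partial_j$ for $(e_j,0)$ and $(0,e_j)$. Define

$$\rho=\frac{f_1(u)}{f_1(\tilde u)},\qquad D=\sum_{j\ge1}f_j(u)\partial_j+\rho\sum_{j\ge2}f_j(\tilde u)\tilde\partial_j .$$

Exchanging $u$ and $\tilde u$ sends $\rho$ to $\rho^{-1}$ and $D$ to $\rho^{-1}D$.

**Local coordinates.** Near $u^*$, the set $E=\{f=0\}$ is a manifold. Because $J$ is invertible, each nearby $u$ is uniquely $pe^{a\xi}$ with $p\in E$ and $\xi$ small.

By (2), we can choose $q^*=u^*e^{a\zeta}$ with $\zeta$ small, $\zeta_1=0$ and $f_1(q^*)\ne0$. For $(u,\tilde u)\in W$ near $(u^*,q^*)$, let $q$ be the point reached from $\tilde u$ by following $f_1^{-1}\sum f_j\partial_j$ for time $-\xi_1$. Then $(p,q)$ lies in the manifold $\{(p,q)\in W:p\in E\}$. The construction is reversible, so $(p,q,\xi)$ are local coordinates on $W$. In them,

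$$Dp=Dq=0,\qquad D\xi=f(pe^{a\xi}),\qquad\partial_j=\partial/\partial\xi_j\quad(j\ge2).$$

Let $\mathbb F$ be the field of meromorphic germs in $(p,q)$. The $\lambda_r$ are functions of $p$, so they lie in $\mathbb F$. By (C3), (C4) and (F1), there is an invertible formal substitution $\xi=\Phi(z)$, with coefficients depending only on $p$, such that

$$Dz_r=\lambda_rz_r,\qquad\Phi_1(z)=z_1+\dots+z_n+\text{higher terms}.$$

Taylor expansion embeds $\mathcal K$ in the fraction field of $\mathbb F[[z]]$.

**LEMMA 1.** *Let $w_i\ne0$ be algebraic over $\mathcal K$, and let $\kappa_i\in\mathbb C$. If $\sum\kappa_iDw_i/w_i=0$, then $\sum\kappa_i\partial_vw_i/w_i=0$ for every $v\in V$. In particular, the constants of $D$ in $\mathcal K$ are $\mathbb C$.*

*Proof.* By (F2), the algebraic closure of $\mathcal K$ embeds in the field of series in $z$ over $\overline{\mathbb F}$. On that field the commuting derivations $Z_r=z_r\partial/\partial z_r$ act termwise. Derivations extend uniquely to algebraic extensions. So $D$ acts as $\sum\lambda_rZ_r$, and each $\partial_j$ with $j\ge2$ acts as a linear combination of the $Z_r$.

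Put $A_r=\sum_i\kappa_iZ_rw_i/w_i$. Then $Z_sA_r=Z_rA_s$ and $\sum\lambda_rA_r=0$. Applying $Z_s$ gives $DA_s=0$. The operator $D$ multiplies $z^\mu$ by $\mu\cdot\lambda$, which is nonzero for $\mu\ne0$. Hence $A_s$ equals its constant term.

The constant term of $Z_sw_i/w_i$ is the $s$-th entry of the leading exponent of $w_i$, a rational number. Thus $A_s\in\mathbb C$, and (C4) gives $A_s=0$ for all $s$.

This proves the claim for $\partial_j$, $j\ge2$. Exchanging the copies proves it for $\tilde\partial_j$. The formula for $D$ then proves it for $\partial_1$. Finally, an element of $\mathcal K$ killed by all $\partial_v$ is constant, by (3). ∎

**LEMMA 2.** *$\Phi_1$ is not a power series in $z_1+\dots+z_n$.*

*Proof.* Otherwise $G(\xi_1)=\sum z_r$ for a series $G$ over $\mathbb F$ with $G'(0)=1$. Let $T^n+\sum_{r<n}\chi_rT^r$ be the characteristic polynomial of $J(p)$. Then $D^nG+\sum_{r<n}\chi_rD^rG=0$.

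For $r\ge1$ put $w_r=D^r\xi_1=D^{r-1}f_1\in\mathbb C(u)$. Using the chain rule and dividing by $G'$, we get $-w_n=\Pi(w_1,\dots,w_{n-1})$, where $\Pi$ is a polynomial over $\mathbb F[[\xi_1]]$. Its constant term is $B=\chi_0G/G'$. The coefficient of $w_r$ is $\chi_r$. The coefficient of $w_1w_{n-1}$ is a positive integer multiple of $G''/G'$.

By (2), the matrix $(\partial_jw_r)$ with $2\le j\le n$ and $1\le r<n$ is invertible. So some $\mathbb C(u)$-combinations of $\partial_2,\dots,\partial_n$ are dual to $w_1,\dots,w_{n-1}$. These derivations preserve $\mathbb C(u)$ and kill $\mathbb F[[\xi_1]]$. Hence every partial derivative of $\Pi$, evaluated at $w$, lies in $\mathbb C(u)$. By Taylor's formula, so does every coefficient of $\Pi$.

It follows that $\chi_1,\dots,\chi_{n-1}$ and $\chi_0=\partial B/\partial\xi_1+BG''/G'$ lie in $\mathbb C(u)$. They are killed by $D$, so they are complex numbers by Lemma 1. Then all $\lambda_r$ are constant, contrary to (C4) and $n\ge2$. ∎

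**LEMMA 3.** *$\mathcal K$ is algebraic over $\mathcal K_0=\mathbb C(\rho,D\rho,D^2\rho,\dots)$.*

*Proof.* Let $\mathcal N$ be the $\mathcal K$-space of derivations of $\mathcal K$ that vanish on $\mathcal K_0$. It suffices to show $\mathcal N=0$. Take $\eta\in\mathcal N$. After clearing denominators, $\eta$ is a holomorphic vector field. It then acts as a derivation of $\mathbb F[[z]]$ that lowers orders by at most one.

Let $H$ be the time that the original flow takes from $q$ to $\tilde u$. Then $H=\sum_{d\ge1}H_d\xi_1^d$ with $H_d\in\mathbb F$ and $H_1=1/f_1(q)$. Also $DH=\rho$. Expand $H=\sum_{\mu\ne0}C_\mu z^\mu$. For all $r\ge1$,

$$0=\eta(D^rH)=\sum_\mu\Bigl[(\mu\cdot\lambda)^r\,\eta(C_\mu z^\mu)+r(\mu\cdot\lambda)^{r-1}\,\eta(\mu\cdot\lambda)\,C_\mu z^\mu\Bigr].$$

Only finitely many $\mu$ contribute to each coefficient in $z$. The elements $\mu\cdot\lambda$ are distinct and nonzero. So the sequences $(\mu\cdot\lambda)^r$ and $r(\mu\cdot\lambda)^{r-1}$, indexed by $r$, are independent over $\mathbb F$. Since $C_{e_s}=H_1\ne0$, we obtain

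$$\eta(C_\mu z^\mu)=0\ \text{ for all }\mu,\qquad\eta\lambda_s=0\ \text{ for all }s.\tag{4}$$

These identities hold for every element of $\mathcal N$.

Next we show that $\eta$ kills all functions of $p$. Let $[\eta]$ be the class of $(\eta u_k/u_k)_k$ in $\mathcal K^m/a\mathcal K^n$. The space $\mathcal N$ is closed under commutators with $D$. Since $(Du_k/u_k)_k=af$, the commutator $D\eta-\eta D$ has class $D[\eta]$. By (F4) and Lemma 1, the image of $\mathcal N$ is spanned by classes of constant vectors $v$.

If $[\eta]$ is the class of $v$, then $\eta\lambda_s$ is the derivative of $\lambda_s$ in the direction $v$. So (4) and (C5) show that this class is zero. Hence every $\eta\in\mathcal N$ acts on functions of $u$ as a combination of $\partial_1,\dots,\partial_n$, and kills $p$.

By (4), $\eta(H_1z_s)=0$, and therefore $\eta(C_\mu/H_1^{|\mu|})=0$. Let $d\ge2$ be the first degree in which $\Phi_1=\sum\varphi_\mu z^\mu$ is not a multiple of $(\sum z_s)^d$. It exists by Lemma 2. For $|\mu|=d$ we have $C_\mu=H_1\varphi_\mu+B\binom d\mu$, where $B\in\mathbb F$ does not depend on $\mu$. Thus

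$$\varphi_\mu\,\eta(H_1^{1-d})+\binom d\mu\,\eta(BH_1^{-d})=0\qquad(|\mu|=d).$$

The two coefficient vectors are independent, so $\eta H_1=0$. Then $\eta z=0$, $\eta\xi=0$ and $\eta u=0$. The field $\mathcal K_0$ is preserved by exchanging the copies, so also $\eta\tilde u=0$. ∎

**Generic solutions.** Let $\Bbbk\subset\mathbb C$ be a countable algebraically closed field containing the $a_{kj}$ and the coefficients of $f$. By (C2), the numerator of $f_1$ defines an irreducible hypersurface $S$ of $(\mathbb C^*)^m$.

There are countably many proper subvarieties of $S$ defined over $\Bbbk$, each of dimension at most $m-2$. The real trajectories $u(t)$ that meet them fill a null set. We exclude this set.

By (2), $Df_1$ does not vanish identically on $S$. So every turning point of a remaining solution is nondegenerate. Fix one, and let $\mathcal M$ be the field of meromorphic germs of functions of $t$ there.

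**LEMMA 4.** *Evaluation at $(u(t),u(\tau(t)))$ embeds $\mathcal K$ in $\mathcal M$. It sends $\rho$ to $\tau'$ and $D$ to $d/dt$.*

*Proof.* Suppose that a nonzero $R\in\Bbbk[W]$ vanishes along this curve. The Taylor coefficients of $\tau$, and of $R(u(t),u(\tau(t)))$, are rational functions over $\Bbbk$ of the state at the turning point. Their denominators involve only $Df_1$ and the denominators of $f$. By genericity, $R$ vanishes along the corresponding curve at every nondegenerate complex turning point.

By (C4), we can choose $p\in E$ near $u^*$ at which the numbers $\lambda_r$ are independent over $\mathbb Q$. By (3), $R(pe^{a\xi},pe^{a\tilde\xi})$ is a nonzero function on $V$. Let $R_0$ be its lowest homogeneous part.

Put $\xi=\varepsilon\zeta$. The equation for $\zeta$ is holomorphic in $\varepsilon$ and becomes $\zeta'=J\zeta$ at $\varepsilon=0$. A nondegenerate turning point of this linear system persists for small $\varepsilon$, and its return map depends holomorphically on $\varepsilon$. Letting $\varepsilon\to0$ gives $R_0(\zeta(t),\zeta(\tau(t)))=0$ at every nondegenerate turning point of the linear system.

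Fix $\zeta^0$ with $\ell(\zeta^0)=0\ne\ell(J\zeta^0)$. Let $\zeta$ be near $\zeta^0$, let $s\ne0$ be small, and suppose $(e^{sJ}\zeta)_1=\zeta_1$. Then the times $0$ and $s$ are exchanged by the return map of a nearby turning point. Hence $R_0(\zeta,e^{sJ}\zeta)=0$.

For fixed $s$, the condition on $\zeta$ defines a hyperplane, which tends to $\ker\ell$ as $s\to0$. So for small $s$ the identity holds on an open part of this hyperplane, and therefore on all of it. In eigenvector coordinates with $\zeta_1=\sum z_r$, it reads

$$R_0(z,\nu z)=0\quad\text{whenever}\quad\sum_r(\nu_r-1)z_r=0,\qquad\nu_r=e^{\lambda_rs}.$$

Solve the constraint for $z_n$. The functions $e^{\lambda_rs}$ are algebraically independent, so the resulting rational identity holds for indeterminate $\nu$. As $n\ge2$, the pairs $(z,\nu z)$ so obtained are dense in $V$. Thus $R_0=0$, a contradiction.

So $\Bbbk(W)$ embeds in $\mathcal M$. Differentiating $x_1(\tau(t))=x_1(t)$ shows that $\rho$ becomes $\tau'$ and $D$ becomes $d/dt$. By Lemma 1, the constants of $\Bbbk(W)$ are $\Bbbk$. By (F4), complex numbers independent over $\Bbbk$ remain independent over $\Bbbk(W)$ in $\mathcal M$. The embedding therefore extends to $\mathcal K$. ∎

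**Counting variables.** Let $Y$ match $X$, and let $a'_l$ be the exponent vectors of its model. Let $\mathcal A$ be the space of holomorphic germs modulo constants. Define $\mathbb Q$-subspaces of $\mathcal A$ by

$$\mathcal X=\langle a_k\cdot x(t),\ a_k\cdot x(\tau(t))\rangle_{\mathbb Q},\qquad\mathcal Y=\langle a'_l\cdot y(t),\ a'_l\cdot y(\tau(t))\rangle_{\mathbb Q}.$$

Since $y_1\circ\tau=y_1$, the complex span $\mathbb C\mathcal Y$ has dimension at most $2n'-1$.

By (C1), $a$ has rank $n$, so the forms $a_k\cdot x$ and $a_k\cdot\tilde x$ span $V^*$. By Lemmas 1 and 4, a combination of these forms that is constant along the curve is zero on $V$. We may therefore identify $\mathbb C\mathcal X$ with $V^*$, which has dimension $2n-1$.

Define

$$\delta:\mathbb C\otimes_{\mathbb Q}\mathcal A\to\Omega_{\mathcal M/\mathbb C},\qquad\kappa\otimes s\mapsto\kappa\,d(e^s)/e^s.$$

Here $d$ is the universal algebraic differential. Every tensor can be written $\sum\kappa_i\otimes s_i$ with $\mathbb Q$-independent $\kappa_i$. So $\delta$ is injective, by (F3).

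For $\mathcal S=\mathcal X$ or $\mathcal Y$, define:

- $\mathrm{Rel}(\mathcal S)$, the kernel of the multiplication map $\mathbb C\otimes\mathcal S\to\mathcal A$;
- $\Omega(\mathcal S)$, the $\mathcal M$-span of $\delta(\mathcal S)$;
- $\Theta(\mathcal S)$, the $\mathcal M$-span of $\delta(\mathrm{Rel}(\mathcal S))$.

Then $\dim\Omega(\mathcal S)/\Theta(\mathcal S)\le\dim\mathbb C\mathcal S$. By Lemma 4, $\Omega(\mathcal X)=\mathcal M\otimes\Omega_{\mathcal K/\mathbb C}$, and $\delta$ maps a basis of $\mathcal X$ to a basis of this space. The form $\delta(s)$ takes the value $s(v)$ on $\partial_v$. Hence $\Theta(\mathcal X)$ is the annihilator of all $\partial_v$, and it has codimension $2n-1$.

Let $\mathcal L$ be the field generated over $\mathbb C$ by the functions $e^{a'_l\cdot y(t)}$ and $e^{a'_l\cdot y(\tau(t))}$. It contains $\tau'=y_1'(t)/y_1'(\tau(t))$, so it is closed under differentiation. Thus $\mathcal K_0\subset\mathcal L$. By Lemma 3, $\Omega(\mathcal X)\subset\Omega(\mathcal Y)$.

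The operator $\nabla(g\,dh)=g'\,dh+g\,d(h')$ preserves $\Omega(\mathcal X)$. It sends $\delta(\sum\kappa_i\otimes s_i)$ to $d(\sum\kappa_is_i')$, so it kills $\delta(\mathrm{Rel}(\mathcal S))$. By (F4), the space $\mathcal B=\Omega(\mathcal X)\cap\Theta(\mathcal Y)$ is spanned by forms

$$\omega=\delta\Bigl(\sum\kappa_i\otimes s_i\Bigr),\qquad\sum\kappa_is_i'=0,$$

with $\mathbb Q$-independent $\kappa_i$. Such an $\omega$ vanishes in $\Omega_{\mathcal M/\mathcal K}$. By (F3), each $e^{s_i}$ is algebraic over $\mathcal K$. By Lemma 1, $\omega$ annihilates all $\partial_v$. Therefore $\mathcal B\subset\Theta(\mathcal X)$, and

$$2n-1\le\dim\Omega(\mathcal X)/\mathcal B\le\dim\Omega(\mathcal Y)/\Theta(\mathcal Y)\le\dim\mathbb C\mathcal Y\le2n'-1.\tag{5}$$

This proves $n'\ge n$.

**The case $n'=n$.** Now equality holds throughout (5). So $\Theta(\mathcal X)\subset\Theta(\mathcal Y)$, and inclusion induces an isomorphism

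$$\Omega(\mathcal X)/\Theta(\mathcal X)\cong\Omega(\mathcal Y)/\Theta(\mathcal Y).\tag{6}$$

By (F4) and the injectivity of $\delta$, we have $\mathrm{Rel}(\mathcal X)\subset\mathrm{Rel}(\mathcal Y)$. Hence $\mathrm{Rel}(\mathcal X)\subset\mathbb C\otimes(\mathcal X\cap\mathcal Y)$.

Take a linear functional $\mathcal X\to\mathbb Q$ that vanishes on $\mathcal X\cap\mathcal Y$. Its complexification kills $\mathrm{Rel}(\mathcal X)$, so it is evaluation at some $(\xi,\tilde\xi)\in V$. Both $a\xi$ and $a\tilde\xi$ are rational. Applying (C1) to real and imaginary parts shows that the functional is zero. Thus $\mathcal X\subset\mathcal Y$.

By dimension, $\mathbb C\mathcal X$ is the span of the $2n-1$ functions $y_i(t)$, $y_i(\tau(t))$, and these are independent in $\mathcal A$. In particular,

$$y(t)=Px(t)+Qx(\tau(t))+b,$$

where we take the first column of $Q$ to be zero. The coefficients are then unique, and hence real.

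Elements of $\mathcal Y$ are now linear forms on $V$. By (6), each $\partial_v$ extends to a functional on $\Omega(\mathcal Y)$ that kills $\Theta(\mathcal Y)$. It sends $\delta(s)$ to $s(v)$ for every $s\in\mathcal Y$, because $s$ is a complex combination of elements of $\mathcal X$.

Suppose that a finite sum $\sum_sC_se^s$, with $C_s\in\mathbb C$ and $s\in\mathcal Y$, vanishes along the curve. Applying $d$ and this functional repeatedly gives $\sum_sC_ss(v)^re^s=0$ for all $r$. Choosing $v$ with distinct values $s(v)$ shows that all $C_s=0$. Consequently, a rational identity among these exponentials that holds along the curve holds on all of $V$.

Write the second model as $y'=\hat f(y)$. We conclude that, on $V$,

$$Pf(u)+\rho\,Qf(\tilde u)=\hat f(Px+Q\tilde x+b).\tag{7}$$

**The two flanks do not mix.** It remains to show $Q=0$. Let $V_0=\{(v',v'')\in V:Pv'+Qv''=0\}$. Its dimension is at least $n-1\ge1$. For $v\in V_0$, the derivation $\partial_v$ kills the left side of (7), as an element of $\mathcal K^n$. Pull back by (3) with $c=u^*$ and take the terms of lowest order. This shows that

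$$G_0=PJ\xi+\frac{\ell(\xi)}{\ell(\tilde\xi)}\,QJ\tilde\xi$$

is invariant under translation by $V_0$.

Suppose that a row $Q_i$ is nonzero. The forms $A=\ell(\xi)$, $B=Q_iJ\tilde\xi$ and $C=\ell(\tilde\xi)$ are independent on $V$. Indeed, $B$ and $C$ are independent because $Q_{i1}=0$ and $J$ is invertible, and $A$ involves some $\xi_j$ with $j\ge2$, by (2).

For $v=(v',v'')\in V_0$, the function

$$\partial_v\frac{AB}C=\frac{A(v)B+B(v)A}C-\frac{C(v)AB}{C^2}$$

is constant. This forces $\ell(v')=\ell(v'')=0$. Then $\partial_vG_0=0$ reads $PJv'+(A/C)QJv''=0$, so $PJv'=QJv''=0$. Hence $(Jv',Jv'')\in V_0$. Iterating, we get $\ell(J^rv')=\ell(J^rv'')=0$ for all $r\ge0$. By (2), $v=0$. This contradicts $\dim V_0\ge1$.

So $Q=0$. The matrix $P$ is invertible because the $y_i$ are independent in $\mathcal A$. The identity $y_1\circ\tau=y_1$ makes its first row a multiple of $e_1$. Finally, (7) says that $y=Px+b$ transforms one model into the other. ∎

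### Proof of Theorem 2

Let $g_i$ and $h_i$ denote the rows of kinetic orders. Take $m=2n$ and

$$a_i=g_i-e_i,\quad a_{n+i}=h_i-e_i,\quad c=(\alpha,\beta),\quad f_i=u_i-u_{n+i}.$$

Condition (C2) is clear. The steady states are given by $u_i=u_{n+i}=p_i$, and there $J=\operatorname{diag}(p)(g-h)$.

By algebraic independence, a polynomial identity over $\mathbb Q$ in the free orders holds under every specialization. We use the specialization that keeps the $h_{ii}$ and sets all other free orders to zero. It gives

$$a_{n+i}=(h_{ii}-1)e_i,\qquad a_i=-e_i+\epsilon\,h_{i+1,i+1}e_{i+1}.$$

Here $\epsilon=0$ in case (a) and $\epsilon=1$ in case (b), and the last term is absent for $i=n$. This matrix has rank $n$, so the true matrix does too.

*Independence of the $a_k$.* A rational relation $\sum r_ka_k=0$ specializes to $-r_i+(h_{ii}-1)r_{n+i}+\epsilon h_{ii}r_{i-1}=0$, with $r_0=0$. Hence $r_i=-r_{n+i}=\epsilon r_{i-1}$, and $r=0$.

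*(C1).* Suppose $a\xi=r\in\mathbb Q^{2n}$. The minors of order $n+1$ of $(a\mid r)$ vanish, so $r=a\xi'$ is solvable after specialization. There $\xi_i'=r_{n+i}/(h_{ii}-1)$, while $r_i+\xi'_i$ does not involve $h_{ii}$. Thus $\xi'=0$, so $r=0$ and $\xi=0$.

*(C4) and (C5).* After specialization, $J$ is triangular with eigenvalues $-p_ih_{ii}$. So, for the true orders and all $p$ outside a proper algebraic set, the eigenvalues are distinct and nonzero, and the map from $p$ to the characteristic polynomial has nonzero Jacobian. The $\lambda_r$ are then local coordinates on $E$, which gives (C4). The common kernel of their differentials on $\mathbb C^{2n}$ is $a\mathbb C^n$, which gives (C5).

*(C3).* We show that the determinant of the forms $(J^r\xi)_1$, $0\le r<n$, is a nonzero polynomial. Specialize so that the off-diagonal entries of $J$ form a spanning tree directed towards node 1, and the diagonal entries are distinct. In case (a) this is possible by the path assumption. In case (b) the specialization above does it. The eigenvector for $J_{jj}$ is supported on the path from $j$ to 1, and each entry on that path is a nonzero multiple of the preceding one. So its first entry is nonzero, as required.

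In both cases, $\ln u(0)$ is a surjective linear function of $x(0)$ and the logarithms of the free rate constants. In case (b), the $2n$ ratios of flux to concentration can be prescribed one after another along the pathway. Theorem 1 therefore gives rigidity for almost all rate constants and initial values.

Now let the second model be an S-system with $n$ variables. Each function $\sum_jP_{ij}(u_j-u_{n+j})$ must be a difference of two exponentials. The $2n$ exponentials $u_k$ are distinct, so each row of $P$ has exactly one nonzero entry. After renumbering, $y_i=\pi_ix_i+b_i$.

The production terms correspond if $\pi_i>0$. Production and degradation are exchanged if $\pi_i<0$. So $g_{ij}-h_{ij}$ is multiplied by $\operatorname{sign}(\pi_i)/\pi_j$, which preserves the edges and the signs of cycles.

If $g_{ii}=0$ in both systems, compare the exponents of $Y_i$ in the production term of the second system. We get $\pi_i=1$ when $\pi_i>0$, and $\pi_i=1-h_{ii}$ when $\pi_i<0$. The second case is impossible if $h_{ii}<1$. ∎

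### Proof of Theorem 3

Take $u_i=\alpha_i/X_i$. For each edge $e=(j\to i)$, take $u_e=(X_j/\theta_{ij})^{h_e}$, where $h_e=h_{ij}$. Then

$$f_i=u_i\prod_{e\text{ into }i}(1+u_e)^{-1}-\beta_i.$$

The exponent vectors are independent over $\mathbb Q$. Every node has an outgoing edge with an irrational exponent, which gives (C1). The numerator of $f_1$ is monic and linear in $u_1$ with nonzero constant term, which gives (C2).

The steady states are parametrized by $\sigma_e=u_e/(1+u_e)$. There $J_{ii}=-\beta_i$ and $J_{ij}=-\beta_ih_e\sigma_e$. On a small polydisc about $\sigma=0$, the eigenvalues are distinct, nonzero and holomorphic, with $\lambda_r(0)=-\beta_r$. The spanning tree argument gives (C3) outside a proper algebraic set. Choose $u^*$ in the polydisc, outside that set, with all $\sigma_e\ne0$. Identities near $u^*$ extend to the whole polydisc.

For a simple directed cycle $\Gamma$, set $\sigma_e=0$ off $\Gamma$. The eigenvalues belonging to nodes outside $\Gamma$ are then constant. The others are the roots of

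$$\prod_{r\in\Gamma}(\lambda+\beta_r)=w,\tag{8}$$

where $w$ is a nonzero constant times $\prod_{e\in\Gamma}\sigma_e$.

*(C4).* Suppose $\sum\kappa_r\lambda_r=0$. The polynomial in (8) has algebraically independent roots, so its critical points are simple and its critical values are distinct. The monodromy of the roots as functions of $w$ is therefore transitive and generated by transpositions. Continuing the relation along a transposition $(r\ s)$ gives $\kappa_r=\kappa_s$. So $\kappa$ is constant on each cycle, and hence on the whole graph. Since $\sum\lambda_r=-\sum\beta_r\ne0$, we get $\kappa=0$.

*(C5).* Modulo $a\mathbb C^n$, we may assume that only the edge components $v_e$ of $v$ are nonzero. Move the constants in the direction $v$, and let $d_e$ be the rate of change of $\ln u_e$ at the steady state. Differentiating $f=0$ gives, for $e=(j\to i)$,

$$d_e=v_e-h_e\sum_{e'\text{ into }j}\sigma_{e'}d_{e'} .$$

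So $d_e$ is holomorphic on the polydisc, if this is small enough. The coordinate $\sigma_e$ changes at the rate $\sigma_e(1-\sigma_e)d_e$, so the motion is tangent to every coordinate subspace.

If the motion preserves the eigenvalues, it preserves $w$ in (8). Hence $\sum_{e\in\Gamma}(1-\sigma_e)d_e=0$ on the subspace belonging to $\Gamma$. The coefficient of $\sigma_e$ in this identity is $-(1+h_{e^+})v_e$, where $e^+$ is the next edge of $\Gamma$. So $v_e=0$. Every edge lies on a cycle, and (C5) follows.

Theorem 1 now gives rigidity. Let the second model be a Hill network with $n$ genes, so that $Pf=\hat f(Px+b)$ as meromorphic functions of $x\in\mathbb C^n$. The poles on the left are hyperplanes $x_j=\text{const}$, and every $j$ occurs. The poles on the right are hyperplanes $y_l=\text{const}$. So, after renumbering, $y_i=\pi_ix_i+b_i$.

The poles of $f_i$ belonging to $e=(j\to i)$ are

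$$x_j=\ln\theta_{ij}+(2k+1)\pi\sqrt{-1}/h_e,\qquad k\in\mathbb Z.$$

Comparing poles shows that the graphs agree, and that the power law on $e$ in the second network is $u_e$ or $u_e^{-1}$. Let $T$ be the set of edges into $i$ of the second kind. Mark the parameters of the second network by primes. Clearing denominators gives

$$\pi_i\alpha_ie^{-x_i}+(\beta_i'-\pi_i\beta_i)\prod_{e\text{ into }i}(1+u_e)=\alpha_i'e^{-\pi_ix_i-b_i}\prod_{e\in T}u_e.$$

The exponentials on the left are distinct, and the right side is a single exponential. So $\beta_i'=\pi_i\beta_i$. As there are no self-loops, it follows that $T$ is empty and $\pi_i=1$. ∎

### Proof of Theorem 4

(i) For a candidate with parameter $\phi$, put $F(\phi,t)=Y_1(t)-Y_1(\tau(t))$. Suppose that $F(\phi,\cdot)$ vanishes identically. The nonzero entry of the record makes $Y_1$ nonconstant, so $Y$ matches $X$. The same entry gives $\pi_1>0$, and the candidate is correct.

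Otherwise each $t_j$ is a zero of some finite order $k_j$, and so a simple zero of $\partial_t^{k_j-1}F(\phi,\cdot)$. For fixed orders, the implicit function theorem shows that the tuples $(\phi,t_1,\dots,t_{d+1})$ with this last property form a manifold of dimension $d$. Its projection to $I^{d+1}$ is null. There are only countably many choices of family and orders.

(ii) Let $L(\phi)$ be the fraction of $I^2$ on which the candidate's record is wrong. Since $Y_1$ is analytic and nonconstant, ties form a null set. The expected mismatch frequency is therefore $p_{\rm noise}+(1-2p_{\rm noise})L(\phi)$.

Fix $\varepsilon>0$. Each candidate has a neighborhood in which all records agree outside one set of pairs of relative measure at most $\varepsilon$, namely the set where $|Y_1(s)-Y_1(t)|$ is small. So $L$ is continuous. Take a finite subcover, and apply Hoeffding's inequality to its centers and to their exceptional sets. With probability at least $1-Ce^{-cM}$, all mismatch frequencies are then within $4\varepsilon$ of their expectations.

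The true record changes sign across the curve $s=\tau(t)$. So $L(\phi)=0$ implies, by continuity, that $Y$ matches $X$, and then that the candidate is correct. By compactness, $L\ge L_0>0$ outside $\mathcal U$. Choose $8\varepsilon<(1-2p_{\rm noise})L_0$. Then every candidate outside $\mathcal U$ has more mismatches than the true solution. ∎
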